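# Minimax Estimation of Singular Integral Functionals of a Density and Its Derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the estimation of an integral functional of a density on the line and of its first $m$ derivatives. The integrand may be singular where the density vanishes, and no lower bound on the density is assumed. For every continuous integrand, a truncated plug-in estimator is strongly consistent if the functional converges absolutely and the $m$th derivative is Hölder continuous. For smooth integrands of power growth, under explicit conditions on the smoothness and tails of the density, we obtain polynomial orders of convergence. Above an explicit threshold we prove a central limit theorem centred at the true value. For nondegenerate homogeneous combinations of monomials, under the same conditions, we find the minimax rate exactly, including its logarithmic factor. The examples include extended and higher-order Fisher information integrals.

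**2020 Mathematics Subject Classification.** Primary 62G05, 62G20; Secondary 62C20.

**Key words and phrases.** Integral functional, consistency, minimax rate, central limit theorem, polynomial approximation, information.

## 1 Introduction

Let $X_1,X_2,\dots$ be independent observations with an unknown density $f$ on $\mathbb R$. We wish to estimate

$$I(f)=\int_{\{f>0\}}\varphi\big(x,Jf(x)\big)\,dx,\qquad Jf=(f,f',\dots,f^{(m)}),\tag{1}$$

where $\varphi(x,u_0,\dots,u_m)$ may be singular at $u_0=0$.

For smooth integrands the problem is classical (Levit (1978), Bickel and Ritov (1988), Birgé and Massart (1995), Laurent (1997)). The rate $n^{-1/2}$ is attainable from smoothness $2m+1/4$ on. For an integrand such as $(f^{(m)})^2/f$, however, this theory needs a density bounded away from zero.

Singular integrands were treated by Bhattacharya (1967), Dmitriev and Tarasenko (1973), and Nadaraya and Sokhadze (2016). The main theorem of the last paper gives strong consistency of a truncated plug-in estimator for integrands of power growth. With negative powers of $f$, it requires $f>0$ and a known majorant of $1/f$. The accompanying limit theorem is centred at the functional of the smoothed density. For the Fisher information, Donoho (1988) gave another consistent estimator and Cao et al. (2020) gave finite-sample upper bounds. Lewis et al. (2025) studied the related problem of score estimation under log-concavity. For the entropy, which contains no derivatives, Han et al. (2020) found minimax rates without a lower bound on $f$, for smoothness at most two.

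We strengthen the theorems of Nadaraya and Sokhadze in three steps.

- Theorem 3.1 gives strong consistency without the majorant, the positivity of $f$ or any growth condition, provided $f^{(m)}$ is Hölder continuous. This step is elementary.
- Theorem 3.2 treats smooth integrands of power growth over Hölder classes of known order $\beta>2m$ with a tail condition. Under Assumption (β) below it gives polynomial rates and, above a threshold, asymptotic normality around $I(f)$.
- Theorem 3.3, the main result, treats nondegenerate homogeneous combinations of monomials in the same setting. Their minimax risk has the exact order
$$n^{-1/2}+n^{-\zeta}+n^{-\kappa}(\log n)^{-\kappa(\beta+2)/\beta}.$$

The exponents are given in (2). The term with $\kappa$ comes from regions of low density. The term with $\zeta$ comes from quadratic zeros, and it disappears under a flatness condition.

Several tools are borrowed. The first-order correction of a pilot estimator comes from the smooth theory. Polynomial approximation and moment matching follow Lepski, Nemirovski and Spokoiny (1999), Wu and Yang (2016) and Han et al. (2020). The sequence $\varepsilon_n$ below is the order of the lower bound for entropy over Hölder balls in the last paper. Bandwidths adapted to the level of the density appear in Patschkowski and Rohde (2016). The flatness condition is due to Ray and Schmidt-Hieber (2017). Lemma 3.1 uses a decomposition in the manner of Fefferman and Phong (1978), and Lemma 3.4 uses a form of Richardson extrapolation.

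## 2 Preliminaries

Fix $\alpha\ge0$ and put $\omega(x)=(1+|x|)^\alpha$. Write $\varphi_{(j)}=\partial\varphi/\partial u_j$. Each result will specify which of the following conditions it uses.

**Assumption (φ1).** $\varphi$ is continuous on $\mathbb R\times(0,\infty)\times\mathbb R^m$.

**Assumption (φ2).** $m\ge1$ and $\varphi$ is of class $C^{m+2}$ on this set. There are $a>0$ and $d\ge2$ such that its derivatives of total order at most $m+2$ satisfy

$$\big|\partial_x^l\partial_{u_0}^{i_0}\cdots\partial_{u_m}^{i_m}\varphi\big|\le C_\varphi\,\omega(x)\,u_0^{\,a-\sum i_j}\,s^{-d-l+\sum ji_j}$$

whenever $0<s\le1$ and $|u_j|\le u_0s^{-j}$ for all $j$.

**Assumption (φ3).** $\varphi$ is a finite linear combination of monomials $u_0^{q_0}\cdots u_m^{q_m}$, with $q_0$ real and $q_1,\dots,q_m$ nonnegative integers. All of them have the same $a=\sum q_j>0$ and the same $d=\sum jq_j\ge2$.

Condition (φ3) implies (φ2) with $\alpha=0$. Two further conditions are used only for lower bounds.

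**Assumption (φ4).** For some smooth positive $1$-periodic function $t$, the function $g(v)=\int_0^1\varphi(J(v+t))\,dx$, $v\ge0$, is not a polynomial.

**Assumption (φ5).** $c_\varphi=\int\{\varphi(J(x^2+1))-\varphi(J(x^2))\}\,dx\ne0$.

Let $\beta>2$, $p=\lceil\beta\rceil-1$, $0\le\theta<1$ and $L>0$. The conditions on the density are as follows.

**Assumption (f1).** $f\in C^p(\mathbb R)$ and $|f^{(p)}(x)-f^{(p)}(y)|\le L|x-y|^{\beta-p}$.

**Assumption (f2).** $\int_{\{f>0\}}\omega f^\theta\le L$.

**Assumption (f3).** $|f^{(j)}|\le Lf^{1-j/\beta}$ for $1\le j\le p$.

Let $\mathcal H$ be the class of densities satisfying (f1) and (f2). Let $\mathcal H^\flat$ be the subclass of *flat* densities, those which also satisfy (f3). The letter $\mathcal F$ stands for either class. Put

$$\gamma=a-\theta-\frac d\beta,\qquad \kappa=\frac{\beta\gamma}{\beta+1},\qquad \zeta=\begin{cases}(2a-d+1)/3,&\mathcal F=\mathcal H,\\ \infty,&\mathcal F=\mathcal H^\flat,\end{cases}\tag{2}$$

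$$r=\min\{\kappa,\zeta,\tfrac12\},\qquad \varepsilon_n=n^{-\beta/(\beta+1)}(\log n)^{-(\beta+2)/(\beta+1)}.$$

**Assumption (β).** $\beta>2m$, $\kappa>0$, $\zeta>0$, $\zeta\neq\frac12$, and $r<2(\beta-m)/(2\beta+1)$.

The last inequality is automatic if $\beta>2m+\frac12$, and also if $a\le1$ and $d\ge2m$. Fix $\nu\ne\zeta$ with $r<\nu<2(\beta-m)/(2\beta+1)$. If $\mathcal F=\mathcal H$, then $a>\frac12$, and we also take $\nu\le a$.

**The estimator.** For convenience the sample size is $2n$. Let $P_n$ and $P_n'$ be the empirical measures of its two halves, and let $P$ be the law of $X_1$. Take $\lambda=1$ or $\lambda=\log n$, and put

$$\tau=\lambda/n,\qquad h=\tau^{1/(\beta+1)}.$$

Let $W$ be a smooth kernel supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,p$. Write $W_b=b^{-1}W(\cdot/b)$ and

$$\hat f_b=W_b*P_n,\qquad \hat\mu_b(x)=P_n[x-b,x+b],\qquad \mu_b(x)=P[x-b,x+b].$$

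For a sufficiently large integer constant $A$ and $b\in\{1,\frac12,\frac14,\dots\}$ define

$$G_b=\Big\{x:\ \hat\mu_{b\wedge h}(x)\ge A\tau,\quad \tau\hat\mu_b(x)\ge Ab^{2\beta+2},\quad \hat f_b(x)\ge\frac{\hat\mu_b(x)}{8b}\Big\}.$$

These sets are bounded, and almost surely only finitely many are nonempty. Let $\chi_b$ be the indicator of $\{\operatorname{dist}(\cdot,G_b^c)\ge b/2\}$, convolved with a fixed smooth probability kernel rescaled to $[-b/4,b/4]$. Put

$$\pi_b=\chi_b\prod_{b'>b}(1-\chi_{b'}).$$

Then $\sum\pi_b\le1$, $\operatorname{supp}\pi_b\subset G_b$ and $|\pi_b^{(j)}|\le C_jb^{-j}$. Call $b$ *active* at $x$ if $x\in\operatorname{supp}\pi_b$. If $[x-b,x+b]\subset G_b$, then the weights sum to one near $x$ and no smaller scale is active at $x$. Define

$$H=\sum_b\sum_{j=0}^m\Big(-\frac d{dx}\Big)^j\big[\pi_b\,\varphi_{(j)}(x,J\hat f_b)\big],$$

$$T_\lambda=\sum_b\int\pi_b\Big[\varphi(x,J\hat f_b)-\sum_j\varphi_{(j)}(x,J\hat f_b)\hat f_b^{(j)}\Big]dx+\int H\,dP_n'.$$

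Set $\varphi(x,Jf)=0$ where $f=0$. Integration by parts gives

$$T_\lambda-I(f)=\int H\,d(P_n'-P)-\int D\,dx,\qquad D=\varphi(x,Jf)-\sum_b\pi_b\Lambda_b,\tag{3}$$

where $\Lambda_b=\varphi(x,J\hat f_b)+\sum_j\varphi_{(j)}(x,J\hat f_b)(f^{(j)}-\hat f_b^{(j)})$. On $\{f>0\}$ let

$$H_0=\sum_{j=0}^m\Big(-\frac d{dx}\Big)^j\varphi_{(j)}(x,Jf).$$

**Local scales.** Put

$$\ell=\max_{0\le j\le p}|f^{(j)}|^{1/(\beta-j)},\qquad \rho=\min\Big\{f^{1/\beta},\ \min_{1\le j\le p}\big(f/|f^{(j)}|\big)^{1/j}\Big\},\qquad M=\frac{f\rho}\tau,$$

$$R(x)=\sup\{b\le h:\mu_b(x)\le\tau\},\qquad \eta(x)=1\wedge\frac{\mu_h(x)+\sup_{|y-x|\le h}\ell(y)^{\beta+1}}{\tau},$$

$$e_t=\omega f^a\rho^{-d}(1\wedge M^{-t}),\qquad e_*=\omega\,\tau^aR^{-a-d}\eta .$$

Where $f=0$ we set $\rho=M=e_t=0$. Note that $\rho\le\ell$. On $G_b$ write $s_b=(\tau\hat f_b/b)^{1/2}$.

Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ do not depend on $n$, $x$ or $f\in\mathcal F$. Throughout, $n$ is large.

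## 3 Results

In the four lemmas, (φ2) and (β) hold and $f\in\mathcal F$.

**Lemma 3.1.** *We have $\ell\lesssim1$ and $f\lesssim\ell^{\beta-2}\rho^2$. The set $\{\ell>0\}$ is a disjoint union of intervals $\Delta_i$, of lengths $\ell_i$, such that $\ell\asymp\ell_i$ on $\Delta_i$ and*

$$\sum_i\ell_i^{1+\beta\theta}\sup_{\Delta_i}\omega\lesssim1,\qquad |\{x\in\Delta_i:\rho(x)\le s\}|\lesssim s\quad(s>0).$$

**Lemma 3.2.** *For $t\in\{0,\frac12,\nu\}$ and any fixed $M_0$,*

$$\int e_t+\sup\rho e_t\lesssim\tau^{\kappa\wedge\zeta\wedge t},\qquad \int_{M\le M_0}e_*\lesssim\tau^{\kappa\wedge\zeta}.$$

*If $\alpha=0$, then with $\kappa'=\kappa+1/(\beta+1)$,*

$$\sup\rho e_t\lesssim\tau^{\kappa'\wedge\zeta\wedge t},\qquad \sup_{M\le M_0}Re_*\lesssim\tau^{\kappa'\wedge\zeta}.$$

**Lemma 3.3.** (a) *Let $\lambda=1$. Where $M>1$, we have $E|D|\lesssim e_\nu$ and $E(fH)^2\lesssim e_0^2$. Where $M\le1$, we have $E|D|+E|fH|\lesssim e_\nu+e_*$.*

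(b) *Let $\lambda=\log n$. There are constants $\delta,M_0>0$ and an event $\Omega$, determined by $P_n$ and of probability $1-O(n^{-2})$, on which*

$$|D|\lesssim e_\nu,\qquad f|H|\lesssim e_0\mathbf 1_{\{M>1\}},\qquad f|H-H_0|\lesssim e_\delta,$$

*and $\sum\pi_b=1$ where $M>M_0$. On $\Omega$, every active scale satisfies*

$$|\hat f_b-f|\le\hat f_b/4,\qquad \tau\lesssim b\lesssim\rho,\qquad (\rho/b)^js_b/f\lesssim M^{-\nu/2}\quad(0\le j\le m).\tag{4}$$

**Lemma 3.4.** *Let $\lambda=\log n$ and $2\le k\le\lambda$. Fix $x$, $b\le1$, $s>0$ and $c_0,\dots,c_m$, and put $v_j=b^j(f^{(j)}(x)-c_j)/s$. Suppose that*

$$b^\beta\lesssim s,\qquad \tau\sup_{|y-x|\le b}f(y)\lesssim bs^2,\qquad |v_j|\lesssim1.$$

*Let $Q$ be a polynomial of degree $O(k)$ whose coefficients have absolute sum at most $e^{O(k)}$. From a Poisson process of intensity $nf/2$ on $[x-b,x+b]$ one can construct an estimator $\hat Q$ with*

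$$|E\hat Q-Q(v)|\lesssim2^{-k},\qquad (E\hat Q^2)^{1/2}\le e^{O(k)}.$$

*If in addition $c_0=0$, $h\lesssim b\le h$, $s\asymp h^\beta$ and $v_0^4$ divides $Q$, both bounds may be multiplied by $\eta(x)$.*

**Theorem 3.1.** *Let (φ1) hold, with $m\ge0$. There is a truncated plug-in estimator, depending only on $\varphi$, with the following property. It converges to $I(f)$ with probability 1 whenever (1) converges absolutely and $f^{(m)}$ is Hölder continuous on $\mathbb R$ of some positive order.*

**Remark 3.1.** Nadaraya and Sokhadze state their theorem for continuous $f^{(m)}$. Their proof uses a uniform bias bound for $f^{(m)}$ of the order of the bandwidth. That bound holds for Lipschitz $f^{(m)}$, but does not follow from continuity.

**Theorem 3.2.** *Let (φ2) and (β) hold.*

(i) $\sup_{f\in\mathcal F}E|T_1-I(f)|\lesssim n^{-r}$.

(ii) *For every $f\in\mathcal F$, with probability 1, $T_{\log n}-I(f)=O((\log n/n)^r)$.*

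(iii) *Let $\kappa\wedge\zeta>\frac12$. Let $\bar T$ be the average of $T_{\log n}$ and of its copy with the two halves of the sample exchanged. For every $f\in\mathcal F$ the variance $\sigma^2(f)=\operatorname{Var}H_0(X_1)$ is finite, and*

$$\sqrt{2n}\,\{\bar T-I(f)\}=\frac1{\sqrt{2n}}\sum_{i=1}^{2n}\{H_0(X_i)-EH_0(X_1)\}+o_P(1)\xrightarrow{d}N(0,\sigma^2(f)).\tag{5}$$

**Theorem 3.3.** *Let (φ3) and (β) hold, with $\alpha=0$.*

(i) *We have*

$$\inf_T\sup_{f\in\mathcal F}E|T-I(f)|\lesssim n^{-1/2}+n^{-\zeta}+n^{-\kappa}(\log n)^{-\kappa(\beta+2)/\beta}.\tag{6}$$

*An estimator satisfying (5) exists also in the boundary case $\kappa=\frac12<\zeta$.*

(ii) *Suppose in addition that (φ4) holds, that (φ5) holds if $\zeta<\frac12$, and that $L\ge L_0(\varphi,\beta,\theta)$. Then the two sides of (6) have the same order. In particular, the rate $n^{-1/2}$ is attainable if and only if $\kappa\ge\frac12$ and $\zeta>\frac12$.*

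**Remark 3.2.** The last term of (6) equals $\varepsilon_n^\gamma$, and $n^{-\zeta}=0$ for $\mathcal H^\flat$. The estimators in Theorems 3.2 and 3.3 use the parameters of the class. We make no claim about adaptation, or about parameters excluded by (β).

**Remark 3.3.** Let $\varphi$ be a single monomial with $q_1,\dots,q_m$ even and $q_0\notin\{0,1,2,\dots\}$. Then (φ4) holds with $t=2+\sin2\pi x$, because no derivative of $g$ vanishes. If also $m\le2$ and $0<\zeta<\frac12$, then (φ5) holds, because its integrand has constant sign.

## 4 Proofs

**Proof of Lemma 3.1.** Taylor's formula gives

$$\ell(y)\le C_1(\ell(x)+|y-x|),\tag{7}$$

$$|f(y)/f(x)-1|\lesssim|y-x|/\rho(x)\qquad\text{for }|y-x|\le\rho(x),\ f(x)>0.\tag{8}$$

Together with the equivalence of norms on polynomials of degree $p$, it also gives

$$\sup_{|y-x|\le b}f(y)+\max_{j\le p}b^j|f^{(j)}(x)|\lesssim\mu_b(x)/b+b^\beta.\tag{9}$$

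Taking $b=1$ shows that $\ell\lesssim1$.

For $|u|\le\ell(x)$ we have $0\le f(x+u)\le f+uf'+C\ell^{\beta-2}u^2$, with $C\ge1$. The choice $u=-f'/(2C\ell^{\beta-2})$ yields $f'^2\lesssim f\ell^{\beta-2}$. Now $f\rho^{-2}$ is the largest of $f'^2/f$, $f^{1-2/\beta}$ and $f^{1-2/j}|f^{(j)}|^{2/j}$, $2\le j\le p$. Each of these is $O(\ell^{\beta-2})$.

Let the $\Delta_i$ be the maximal dyadic intervals that contain a point $x_i$ with $|\Delta_i|\le c\,\ell(x_i)$, where $c$ is small. By maximality, $\ell<2\ell_i/c$ on $\Delta_i$. By (7), $\ell\ge\ell(x_i)/(2C_1)$ there. Choose $l$ with $|f^{(l)}(x_i)|=\ell(x_i)^{\beta-l}$. For small $c$, Taylor's formula gives $|f^{(l)}|\asymp\ell_i^{\beta-l}$ throughout $\Delta_i$. By Rolle's theorem, the functions $f,\dots,f^{(l-1)}$ have at most $p^2$ zeros there in total. Let $z(x)$ be the distance from $x$ to these zeros and the endpoints of $\Delta_i$.

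We claim that $z|f^{(j+1)}|\lesssim|f^{(j)}|$ for $j=l-1,\dots,0$, and argue by downward induction. The function $|f^{(j+1)}|$ varies by a bounded factor within distance $z(x)/2$ of $x$. This is known for $j+1=l$, and otherwise follows by integrating the previous bound on its logarithmic derivative. On that neighbourhood $f^{(j)}$ is monotone and of constant sign. Moving in the direction in which $|f^{(j)}|$ decreases proves the claim.

Hence $z^j|f^{(j)}|\lesssim f$ for $j\le l$, and in particular $f\gtrsim z^l\ell_i^{\beta-l}$. Since $z\le\ell_i$, it follows that $f\gtrsim z^j|f^{(j)}|$ for $j>l$ too, and that $f\gtrsim z^\beta$. Thus $\rho\gtrsim z$, which gives the bound on the measure. Finally, $f\gtrsim\ell_i^\beta$ on a fixed proportion of $\Delta_i$, so (f2) gives the bound on the sum. □

**Proof of Lemma 3.2.** Put $y_i=\ell_i^{\beta+1}$, so that $\ell_i^{\beta a-d+1}=\ell_i^{1+\beta\theta}y_i^\kappa$. We use repeatedly that

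$$y^\kappa(1\wedge\tau/y)^t\lesssim\tau^{\kappa\wedge t}\qquad(0<y\lesssim1).\tag{10}$$

Let $\mathcal F=\mathcal H$. Since $t\le a$, the expression $e_t$ is nondecreasing in $f$ for fixed $\rho$, so we may replace $f$ by $C\ell_i^{\beta-2}\rho^2$. Split $\Delta_i$ into the sets where $\rho\asymp2^{-j}\ell_i$. By Lemma 3.1, both $\int_{\Delta_i}e_t/\omega$ and $\sup_{\Delta_i}\rho e_t/\omega$ are at most a constant times

$$\ell_i^{1+\beta\theta}y_i^\kappa\sum_{j\ge0}8^{-j\zeta}\Big(1\wedge\frac{8^j\tau}{y_i}\Big)^t\lesssim\ell_i^{1+\beta\theta}y_i^\kappa\Big(1\wedge\frac\tau{y_i}\Big)^{\zeta\wedge t}.$$

Here we used $t\ne\zeta$. For $\mathcal H^\flat$ the final bound is immediate, since $\rho\asymp f^{1/\beta}\asymp\ell_i$. Lemma 3.1 and (10) give the first assertion. For $\alpha=0$, the bound $\ell_i^{1+\beta\theta}y_i^\kappa\lesssim y_i^{\kappa'}$ gives the improved supremum.

Next put $w=(\tau/\ell^{\beta-2})^{1/3}\gtrsim\tau^{1/3}$ and $w_i=(\tau/\ell_i^{\beta-2})^{1/3}$. By (8),

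$$R\gtrsim\min\{h,\rho,\tau/f\}.\tag{11}$$

By (7) and Lemma 3.1, $\mu_b\lesssim\ell^{\beta-2}(b\rho^2+b^3)+b^{\beta+1}$. Hence $R\gtrsim h\wedge w$ when $\rho\le w$. Together these bounds give

$$R\gtrsim h\wedge(\rho\vee w)\qquad\text{on }\{M\le M_0\}.\tag{12}$$

In particular $R\asymp h$ on this set wherever $\ell\lesssim h$, which for $\mathcal H^\flat$ is the whole set. The bound for $Re_*$ follows.

We also have

$$\int\omega\eta\lesssim\sum_i(\ell_i+h)(1\wedge\ell_i/h)^{\beta+1}\sup_{\Delta_i}\omega\lesssim h^{-\beta\theta}.$$

So the points with $R\asymp h$ contribute $O(h^{\beta a-d-\beta\theta})=O(\tau^\kappa)$ to $\int e_*$. For $\mathcal H$ it remains to consider the intervals with $\ell_i>h$. On each of them,

$$\int_{\Delta_i}\tau^a(\rho\vee w_i)^{-a-d}\lesssim\tau^aw_i^{1-a-d}=\ell_i^{(\beta-2)a}w_i^{3\zeta}=\ell_i^{1+\beta\theta}y_i^\kappa(\tau/y_i)^\zeta.\tag{13}$$

Lemma 3.1 and (10) complete the proof. □

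**Proof of Lemma 3.3.** *Step 1: deviations.* Let

$$\xi_b(x)=1+\sup_\Gamma\frac{|P_n(\Gamma)-P(\Gamma)|}{\sqrt{\tau\mu_b(x)}+\tau},$$

where $\Gamma$ runs over the subintervals of $[x-b,x+b]$.

For $\lambda=1$, every moment of $\xi_b(x)$ is bounded uniformly. To see this, condition on the number of observations in the window. Then apply the Dvoretzky–Kiefer–Wolfowitz inequality to their positions and Rosenthal's inequality to their number.

For $\lambda=\log n$, apply Bernstein's inequality to the $O(n^2)$ intervals whose endpoints are $j/n$-quantiles of $P$. Any other interval can be bracketed by two of these, with an error in probability of at most $2/n$. This gives an event $\Omega$ of probability $1-O(n^{-2})$ on which all $\xi_b(x)$ are bounded by an absolute constant.

Let $x\in G_b$. By the definition of $G_b$,

$$\hat f_b\asymp\hat\mu_b/b,\qquad |\hat f_b^{(j)}|\lesssim\hat f_bb^{-j},\qquad b^\beta\lesssim s_b\lesssim A^{-1/2}\hat f_b .$$

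Also $\mu_b\le\hat\mu_b+\xi_b(\sqrt{\tau\mu_b}+\tau)$ implies $\mu_b\lesssim\xi_b^2\hat\mu_b$. The bias of $\hat f_b^{(j)}$ is $O(b^{\beta-j})$. Integrating its random part by parts, we obtain

$$b^j|\hat f_b^{(j)}-f^{(j)}|\lesssim\xi_b^2s_b\quad(j\le2m),\qquad \hat f_b\lesssim f+\xi_b^4\tau/b,\qquad f\lesssim\xi_b^2\hat f_b.\tag{14}$$

The last two bounds follow from the first. None of these constants depends on $A$. Now (φ2), with $s\asymp b$, gives the crude bound

$$|D-\varphi(x,Jf)|+f|H|\lesssim Y:=\omega\sum_b\mathbf 1_{G_b}\,\xi_b^2\hat f_b^{\,a}b^{-d}.\tag{15}$$

With $s\asymp\rho$ it gives $|\varphi(x,Jf)|+f|H_0|\lesssim e_0$.

*Step 2: points with $M>1$.* Put $b_*=\rho\wedge(\tau f)^{1/(2\beta+1)}$ and $N=fb_*/\tau$. The inequality $\rho^\beta\le f$ gives $f/h^\beta\ge M^{\beta/(\beta+1)}$ and $(\rho/b_*)^{2\beta+1}\le M$. Therefore

$$N\ge\frac{f\,(b_*\wedge h)}\tau\ge M^{2/3},\qquad N^{-1/2}(\rho/b_*)^j\le M^{-(\beta-j)/(2\beta+1)}.\tag{16}$$

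Choose a dyadic $b_0\in(c_Ab_*/2,c_Ab_*]$, with $c_A$ small. Choose $\delta\in(0,\frac18]$ so that

$$3\delta\le\frac{\beta-2m}{2\beta+1},\qquad \nu+4\delta\le\frac{2(\beta-m)}{2\beta+1}.$$

For a small constant $c$, chosen after $c_A$, define

$$\Xi=\max_{b\ge b_0}(b_0/b)^{1/8}\xi_b(x),\qquad \mathcal E_x=\{\Xi\le cM^\delta\}.$$

We check that $[x-b_0,x+b_0]\subset G_{b_0}$ on $\mathcal E_x$. Write $f=f(x)$. By (8) and the choice of $c_A$, for $|y-x|\le b_0$ and $b\le b_0$,

$$W_{b_0}*f(y)\ge f/2,\qquad \tfrac32bf\le\mu_b(y)\le3bf,\qquad \tau f\ge Ab_0^{2\beta+1}.$$

The deviations of $P_n$ on subintervals of $[x-2b_0,x+2b_0]$ are $O(\Xi\tau M^{1/2})$. By (16), for small $c$ they are an arbitrarily small fraction of $f\,(b_0\wedge h)$. Since $\Xi\ge1$, the event also forces $M$ to be so large that $f\,(b_0\wedge h)\ge A\tau$. The three conditions defining $G_{b_0}$ follow.

On $\mathcal E_x$, then, the weights sum to one near $x$ and only scales $b\ge b_0$ are active. For these scales $\xi_b^4\tau/b\lesssim\Xi^4f/N\lesssim f$. So (14) gives $\hat f_b\lesssim f$ and

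$$\rho^j|\hat f_b^{(j)}-f^{(j)}|/f\lesssim\Xi^2(b_0/b)^{1/4}N^{-1/2}(\rho/b_*)^j,\qquad j\le2m.\tag{17}$$

By (16), these relative errors are at most $\frac12$ if $c$ is small. Hence (φ2) applies with $s\asymp\rho$ on the segment joining $Jf$ and $J\hat f_b$. Taylor's formula yields

$$|D|\lesssim e_0\,\Xi^4N^{-1}(\rho/b_*)^{2m}\lesssim e_\nu.$$

Because the weights sum to one near $x$,

$$H-H_0=\sum_{b,j}\Big(-\frac d{dx}\Big)^j\big[\pi_b\{\varphi_{(j)}(x,J\hat f_b)-\varphi_{(j)}(x,Jf)\}\big].$$

By (φ2) and the mean value theorem, the $i$th derivative of the expression in braces is at most a constant times $(e_0/f)\rho^{j-i}$ times the right side of (17) at order $m+i$. It is multiplied by $\pi_b^{(j-i)}=O(b_*^{i-j})$. Summing over $b$, we get

$$f|H-H_0|\lesssim e_0\,\Xi^2N^{-1/2}(\rho/b_*)^{2m}\lesssim e_\delta\qquad\text{on }\mathcal E_x.$$

*Step 3: part (a).* By (9), $f\lesssim\tau/R$ on $[x-R,x+R]$. Hence $\hat f_b\lesssim\xi_b^4\tau/(b\wedge R)$ on $G_b$, and

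$$\Pr(x\in G_b)\le(1\wedge n\mu_{b\wedge h})^A\lesssim\min\{b/R,\eta\}^A.$$

For $A\ge16(a+d+1)$, Hölder's inequality gives

$$(EY^4)^{1/4}\lesssim\omega\eta\sum_b\Big(\frac\tau{b\wedge R}\Big)^ab^{-d}\Big(1\wedge\frac bR\Big)^{a+d+1}\lesssim e_*.$$

With (15), this settles the case $M\le1$.

If $M>1$, then (11) gives $R\gtrsim\rho/M$, so $e_*\lesssim e_0M^d$. All moments of $\Xi$ are bounded, so $\Pr(\mathcal E_x^c)\lesssim M^{-q}$ for every fixed $q$. Use Step 2 on $\mathcal E_x$. On its complement use (15) and the Cauchy–Schwarz inequality.

*Step 4: part (b).* On $\Omega$, for large $A$, (14) gives $|\hat f_b-f|\le\hat f_b/4$ on $G_b$. Then (9) gives $\rho\gtrsim b$, while $fb\gtrsim A\tau$. Thus $G_b\subset\{M>1\}$.

If $M$ exceeds a suitable constant $M_0$, then $\mathcal E_x$ holds. Step 2 and (16) then give all the assertions. If $M\le M_0$, every active scale satisfies $b\asymp\rho$. Then $Y\lesssim e_0$ and $s_b\lesssim f$, which suffices. □

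**Proof of Lemma 3.4.** For complex $z$ put

$$f_z=f+(1-z)\sum_{i\ge0}z^i\,(W_{b2^{-i}}*f-f).$$

The $j$th derivative of the $i$th bracket is $O((b2^{-i})^{\beta-j})$, and $\beta-m>1$. Hence $v_j(z)=b^j(f_z^{(j)}(x)-c_j)/s$ is analytic in a neighbourhood of the disc $|z|\le2$ and is $O(1)$ on it. Also $v(1)=v$.

Thus $|Q(v(z))|\le e^{O(k)}$ on the disc. Let $S$ be the sum of its Taylor coefficients at zero up to order $K$, where $K$ is a large constant multiple of $k$. Cauchy's estimates give $|S-Q(v)|\lesssim2^{-k}$. Moreover,

$$S=\frac1{2\pi\mathrm i}\oint_{|z|=2^{-m-2}}Q(v(z))\sum_{i=0}^Kz^{-i-1}\,dz.\tag{18}$$

On this small circle $f_z=W_{b,z}*f$, where $W_{b,z}=(1-z)\sum_i z^iW_{b2^{-i}}$. This kernel is supported in $[-b,b]$, and $|W_{b,z}^{(j)}|\lesssim b^{-1-j}$ for $j\le m$. If $\Pi$ is the intensity measure, we can therefore write

$$v_j(z)=\int\psi_j\,d\Pi-b^jc_j/s,$$

with known functions $\psi_j$ satisfying $\int|\psi_j|^2d\Pi\lesssim1/\lambda$.

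Consider a product of $q=O(k)$ such affine forms. Expand it, and replace each product of integrals by the corresponding sum over tuples of distinct points of the process. By the multivariate Mecke formula this estimator is unbiased. Its second absolute moment is a sum over the partial matchings between two copies of the $q$ factors. A matched pair contributes $\int\psi_j\bar\psi_l\,d\Pi$, and an unmatched factor contributes $v_j(z)$ or its conjugate. The second moment is therefore at most

$$C^q\sum_{i=0}^q\binom qi^2i!\,\lambda^{-i}\le C^q(1+q/\lambda)^q\le e^{O(k)}.$$

Insert these estimators in (18) and take the real part. The result has mean $S$ and second moment at most $e^{O(k)}$.

For the last assertion we may assume $\eta<1$. Put $u=h\eta^{1/(\beta+1)}$, so that $f\le u^\beta$ on $[x-h,x+h]$. For $b'\le b$,

$$|W_{b'}*f-f|(x)\lesssim(b'\wedge u)^\beta\le(b'u)^{\beta/2}.$$

As $\beta>2$, this gives $|v_0(z)|\lesssim(u/h)^{\beta/2}\le\eta^{1/4}$ for $|z|\le2$. Likewise $(\lambda\int|\psi_0|^2d\Pi)^{1/2}\lesssim\eta^{1/4}$. The four factors $v_0$ thus supply the factor $\eta$ in both bounds. □

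**Proof of Theorem 3.1.** The argument for (9) shows that $f,\dots,f^{(m)}$ are bounded. Hence the derivatives of order below $m$ are Lipschitz. Take any smooth compactly supported kernel and $b=n^{-1/(4m+4)}$. Integration by parts, the Dvoretzky–Kiefer–Wolfowitz inequality and the Borel–Cantelli lemma show that, with probability 1, eventually $\sup_x|J\hat f_b-Jf|\le1/\log n$.

Let $\mathcal K_j=\{(x,u):|x|\le j,\ |u|\le j,\ u_0\ge1/j\}$. By uniform continuity on compact sets, we can choose $j_n\to\infty$, depending only on $\varphi$, with the following property for large $n$. If $(x,\hat u)\in\mathcal K_{j_n}$ and $|u-\hat u|\le1/\log n$, then $u_0>0$ and $|\varphi(x,u)-\varphi(x,\hat u)|\le j_n^{-2}$.

The estimator is the integral of $\varphi(x,J\hat f_b)$ over $S_n=\{x:(x,J\hat f_b(x))\in\mathcal K_{j_n}\}$. Eventually $S_n\subset\{f>0\}$, and the estimator differs from $\int_{S_n}\varphi(x,Jf)$ by at most $2/j_n$. Each point of $\{f>0\}$ eventually lies in $S_n$. Dominated convergence completes the proof. □

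**Proof of Theorem 3.2.** On $\{M>1\}$ we have $\tau e_0^2/f=\rho e_{1/2}^2$. Lemma 3.2 therefore gives

$$\tau\int_{M>1}e_0^2/f\le\sup\rho e_{1/2}\cdot\int e_{1/2}\lesssim\tau^{2r}.\tag{19}$$

(i) By (3),

$$E|T_1-I(f)|\le\int E|D|+2\int_{M\le1}E|H|f+\Big(\frac1n\int_{M>1}EH^2f\Big)^{1/2}.$$

This is $O(n^{-r})$ by Lemma 3.2, Lemma 3.3(a) and (19).

(ii) On $\Omega$ we have

$$\int|D|\lesssim\tau^r,\qquad \tau\int H^2f\lesssim\tau^{2r},\qquad \tau|H|\lesssim\rho e_{1/2}\lesssim\tau^r.$$

Apply Bernstein's inequality to (3), conditionally on $P_n$. The error is $O(\tau^r)$ with probability $1-O(n^{-2})$. The Borel–Cantelli lemma gives the assertion.

(iii) Now $r=\frac12<\nu$. Letting $\tau\to0$ in (19) gives $\int_{f>0}e_0^2/f<\infty$, so $\sigma^2(f)<\infty$. On $\Omega$,

$$\int|D|\lesssim\tau^{\kappa\wedge\zeta\wedge\nu}=o(n^{-1/2}),\qquad \int(H-H_0)^2f\lesssim\int_{f>0}e_\delta^2/f\to0,$$

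the latter by dominated convergence. Hence

$$T_{\log n}-I(f)=\int H_0\,d(P_n'-P)+o_P(n^{-1/2}).$$

Averaging the two copies proves (5). □

**Proof of Theorem 3.3(i).** If $\kappa>\frac12$ or $\kappa\ge\zeta$, Theorem 3.2(i) suffices. So let $\kappa\le\frac12$ and $\kappa<\zeta$, in which case $\nu>\kappa$. Take $\lambda=\log n$ and

$$k=\lfloor c_1\log n\rfloor,\qquad \varepsilon=h^\beta/k^2\asymp\varepsilon_n,$$

with $c_1$ small. Then $\varepsilon^\gamma=\tau^\kappa k^{-2\gamma}$. We shall estimate the integral of

$$D=\sum_b\pi_b\{\varphi(Jf)-\Lambda_b\}+\Big(1-\sum_b\pi_b\Big)\varphi(Jf)\tag{20}$$

and add the result to $T_{\log n}$.

For this we use an independent Poisson number, with mean $n/2$, of observations from the second half of the sample. This number exceeds $n$ with exponentially small probability, and in that case we omit the correction. By Lemma 3.2 with $t=0$, the functional is bounded on $\mathcal F$. We project the final estimator onto a bounded interval containing its range in the interior. It then suffices to argue on $\Omega$, conditionally on $P_n$, with a Poisson process of intensity $nf/2$.

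*Step 1: the first sum in (20).* Let $b$ be active. In each monomial of $\varphi$, replace $u_0^{q_0}$ by its Taylor polynomial of degree $k$ at $\hat f_b$. By (4), this changes $\varphi(Jf)$ by

$$O\big(e_0\,2^{-k}|f/\hat f_b-1|^2\big)=O(2^{-k}e_\nu).$$

Express the result in the variables $v_j=b^j(f^{(j)}-\hat f_b^{(j)})/s_b$. Its terms of degree at most one are exactly $\Lambda_b$. By (4), the other coefficients have absolute sum at most $e^{O(k)}e_\nu$.

The hypotheses of Lemma 3.4 hold by (9) and (14), and its construction is linear in $Q$. We thus estimate $\varphi(Jf)-\Lambda_b$ with bias $O(2^{-k}e_\nu)$ and standard deviation at most $e^{O(k)}e_\nu$.

*Step 2: approximation of a power.* For each real $q$ there is a polynomial $P_q$ of degree $O(k)$, divisible by $u^4$, such that

$$|P_q(u)-u^q|\lesssim u^q\big(1\wedge(k^2u)^{-a}\big),\qquad 0<u\le1.\tag{21}$$

To construct it, fix an integer $l\ge\max(4,q,2a)$. Let $\Psi$ be smooth, equal to zero on $[0,1]$ and to $v^q$ for $v\ge2$. The $l$th derivative of $\vartheta\mapsto\Psi(k^2\sin^2\vartheta)$ is $O(k^l(1+k|\sin\vartheta|)^{2q-l})$.

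Convolve this function with $kV(k\,\cdot)$. Here $V$ is an even Schwartz function whose Fourier transform is supported in $[-1,1]$ and equals one near zero. The result is an even $\pi$-periodic trigonometric polynomial, hence a polynomial $\tilde P$ of degree at most $k$ in $u=\sin^2\vartheta$. Taylor's formula, with the vanishing moments and rapid decay of $V$, gives

$$|\tilde P(u)-\Psi(k^2u)|\lesssim(1+k^2u)^{q-l/2}.$$

The polynomial $F(u)=\sin^2(k\vartheta)/(k\sin\vartheta)^2$ satisfies $0\le F\le1\wedge(k^2u)^{-1}$ and $1-F\lesssim k^2u$. Put $P_q=k^{-2q}\tilde P\,(1-F^l)^l$. Considering $k^2u\le2$ and $k^2u>2$ separately gives (21). On $[0,1]$ this polynomial is bounded by a power of $k$, so its coefficients have absolute sum at most $e^{O(k)}$.

*Step 3: the last term of (20).* This term is nonzero only where $M\le M_0$. Let $\hat R(x)$ be the largest dyadic $b\le h$ with $\hat\mu_b(x)\le A\tau$. On $\Omega$ we have $\hat R\ge R/2$ and $\mu_{\hat R}\lesssim\tau$. By (9), there is a constant $C$ such that $U=C\tau/\hat R$ bounds $f$ on $[x-\hat R,x+\hat R]$. Also $\hat R^j|f^{(j)}(x)|\lesssim U$.

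Replace each $u_0^{q_0}$ by $U^{q_0}P_{q_0}(u_0/U)$, and apply Lemma 3.4 with $b=\hat R$, $s=U$ and all $c_j=0$. When $\eta<1$ we have $R=h$, so the last assertion of that lemma applies. The resulting polynomial is estimated with bias $O(2^{-k}e_*)$ and standard deviation at most $e^{O(k)}\tau^a\hat R^{-a-d}\eta$.

By (21), the error of the replacement is at most a constant times

$$\rho^{-d}\Big(f\wedge\frac\tau{k^2R}\Big)^a.\tag{22}$$

We show that the integral of (22) over $\{0<M\le M_0\}$ is $O(\varepsilon^\gamma)$. For $\mathcal H^\flat$ we have $R\asymp h$, so (22) is $O(f^{-d/\beta}(f\wedge\varepsilon)^a)=O(f^\theta\varepsilon^\gamma)$, and (f2) applies.

For $\mathcal H$, put $t_i=\tau/(k^2(h\wedge w_i))$. By (12) and Lemma 3.1, the integral over $\Delta_i$ is at most a constant times

$$\sum_{\text{dyadic }s\lesssim\ell_i}s^{1-d}\big(\ell_i^{\beta-2}s^2\wedge t_i\big)^a\lesssim\ell_i^{(\beta-2)a}\Big(\ell_i\wedge\sqrt{t_i/\ell_i^{\beta-2}}\Big)^{3\zeta}.$$

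Note that $\gamma<\frac32\kappa<\frac32\zeta$. If $\ell_i\le h$, then $t_i=\varepsilon$ and the bound equals

$$\ell_i^{1+\beta\theta}\,\ell_i^{\beta\gamma}\big(1\wedge\varepsilon/\ell_i^\beta\big)^{3\zeta/2}\le\ell_i^{1+\beta\theta}\varepsilon^\gamma.$$

If $\ell_i>h$, the square root equals $w_i/k$. By (13) and (10), the bound is then $O(\ell_i^{1+\beta\theta}\tau^\kappa k^{-3\zeta})=O(\ell_i^{1+\beta\theta}\varepsilon^\gamma)$. Summation over $i$ proves the claim.

*Step 4: integration.* Insert the local estimators in (20) and integrate over $x$. The bias is $O(\varepsilon^\gamma+2^{-k}\tau^\kappa)=O(\varepsilon^\gamma)$.

Only $O(\log n)$ scales occur. Two local estimators with the same scale $b$ are independent when their centres are more than $2b$ apart. So the variance contributed by that scale is at most $4b$ times the integral of the local variances. By Lemma 3.2, the total variance is at most

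$$e^{O(k)}(\log n)^2\Big(\sup\rho e_\nu\int e_\nu+\sup_{M\le M_0}Re_*\int_{M\le M_0}e_*\Big)\le e^{O(k)}(\log n)^2\tau^{2\kappa+c}.$$

Here $c>0$ and the constant in $O(k)$ do not depend on $c_1$. For small $c_1$ the variance is therefore $o(\varepsilon^{2\gamma})$.

It remains to bound the first term of (3). If $\kappa<\frac12$, the improved supremum of Lemma 3.2, used in (19), makes its variance $O(\tau^{2\kappa+c})$ for some $c>0$. If $\kappa=\frac12$, (19) makes its variance $O(1/n)$. This proves (6).

In the case $\kappa=\frac12$ we also have $\int_{f>0}e_0^2/f<\infty$ and $\varepsilon^\gamma=o(n^{-1/2})$. The proof of Theorem 3.2(iii) then gives (5) for the corrected estimator. □

**Proof of Theorem 3.3(ii).** Let $B$ be the $(p+1)$th power of a nonzero smooth function with values in $[0,1]$ and support in $[0,1]$. Then $|B^{(j)}|\lesssim B^{1-j/\beta}$ for $j\le p$.

*Step 1: two priors.* The function $g$ of (φ4) is $O((1+v)^a)$. Fix an integer $l>2a+5$. Since $g$ is not a polynomial, its divided difference at some distinct points $v_1,\dots,v_l\ge0$ is nonzero. For a large constant $S$, add the nodes $Sj^2$, $1\le j\le k$. Give each node $v$ the weight

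$$c_k(v)=\prod_{j=1}^k(-Sj^2)\Big/\prod_{v'\ne v}(v-v'),$$

where $v'$ runs over the other nodes. These weights annihilate all polynomials of degree at most $k$. Direct calculation gives

$$c_k(v_i)=\prod_{i'\ne i}(v_i-v_{i'})^{-1}\prod_{j=1}^k\Big(1-\frac{v_i}{Sj^2}\Big)^{-1},$$

$$|c_k(Sj^2)|=\frac{(k!)^2}{(k-j)!\,(k+j)!}\cdot\frac{2Sj^2}{\prod_i|Sj^2-v_i|}\lesssim(Sj^2)^{1-l}.$$

As $S\to\infty$, the sum $\sum_vc_k(v)g(v)$ therefore tends to the chosen divided difference, uniformly in $k$. Fix $S$ so large that this sum stays away from zero.

The positive and negative parts of $c_k$ have equal masses, bounded above and below. Normalizing them gives probability laws $\Pi_+$ and $\Pi_-$ on $[0,Sk^2]$. Their first $k$ moments agree, and their moments of order $2a+2$ are bounded.

*Step 2: one cell.* Take $h=(\log n/n)^{1/(\beta+1)}$ and $k=\lceil C\log n\rceil$ with $C$ large. Put $\varepsilon=h^\beta/k^2\asymp\varepsilon_n$ and $s=\varepsilon^{1/\beta}$. With $t$ from (φ4), define

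$$\psi_v(x)=\varepsilon B(x/h)\{v+t(x/s)\},\qquad 0\le v\le Sk^2.$$

Its two summands have amplitudes $O(h^\beta)$ and $O(s^\beta)$, and they vary on the scales $h$ and $s\le h$. Leibniz's rule shows that sums of disjoint translates of such functions satisfy (f1) and (f3) with a fixed constant.

By homogeneity, $I(\psi_v)=\varepsilon^as^{-d}h\,g_k(v)$, where $g_k(v)$ is an integral over $u=x/h\in[0,1]$. Its integrand is $O((1+v)^aB^{a-d/\beta})$, and $a>d/\beta$. Since $s/h\to0$, on compact subsets of $\{B>0\}$ the integrand differs by $o(1)$ from $B(u)^a\,\varphi(J(v+t))(uh/s)$. Averaging over periods gives $g_k(v)\to g(v)\int B^a$ for each fixed $v$. The bounds on $c_k$ and dominated convergence now yield

$$\Big|\int g_k\,d\Pi_+-\int g_k\,d\Pi_-\Big|\gtrsim1.\tag{23}$$

*Step 3: the term $\varepsilon_n^\gamma$.* In view of Step 4 we may assume $\varepsilon^\gamma\ge n^{-1/2}$. Let $K=\lfloor\varepsilon^{-\theta}/h\rfloor$. Draw $V_1,\dots,V_K$ independently, either all from $\Pi_+$ or all from $\Pi_-$, and put

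$$\tilde f(x)=\frac{B(x+1)}{\int B}+\sum_{i=1}^K\psi_{V_i}(x-ih),\qquad Z=\int\tilde f\ge1,\qquad f=\tilde f/Z.$$

We have $\int_{\tilde f>0}\tilde f^\theta\lesssim1+K^{-1}\sum(1+V_i)^\theta$. So, for large $L$, the density $f$ lies in $\mathcal H^\flat$ with probability tending to one.

By (23), the two means of $I(\tilde f)$ differ by at least a constant times $K\varepsilon^as^{-d}h\asymp\varepsilon^\gamma$. Its standard deviations are $O(\varepsilon^\gamma/\sqrt K)$. The mean of $Z$ is the same under both priors and tends to one. Its standard deviation is $O(\varepsilon h\sqrt K)=o(n^{-1/2})$, because $\theta<1$. Hence $I(f)=Z^{-a}I(\tilde f)$ concentrates, within $o_P(\varepsilon^\gamma)$, at two values separated by a constant times $\varepsilon^\gamma$.

A Poisson process of intensity $4n\tilde f$ supplies $2n$ independent observations from $f$ with probability tending to one. An estimator with maximal risk $o(\varepsilon^\gamma)$ along a subsequence would therefore distinguish the two mixtures of such processes. We show that this is impossible.

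In the $i$th cell the process is a superposition of two processes. One does not depend on $V_i$. The other depends on $V_i$ only through a Poisson count, whose mean is proportional to $V_i$ and at most $4S\log n$. Expand the Poisson probabilities in powers of the mean. The terms of degree at most $k$ cancel between the two priors. So the total variation distance between the two mixtures is at most

$$K\sum_{j>k}\frac{(8S\log n)^j}{j!}.$$

Since $K\le n$, this tends to zero for large $C$. The lower bound of order $\varepsilon_n^\gamma$ follows.

*Step 4: the term $n^{-1/2}$.* By (23), some fixed $\psi_v$ has $I(\psi_v)\ne0$. Normalize it to a density $f_1$. Let $f_2(x)=2f_1(2x-x_0)$, with $x_0$ chosen so that the supports are disjoint. Then

$$I(uf_1+(1-u)f_2)=\{u^a+2^{a+d-1}(1-u)^a\}I(f_1),$$

which has a nonzero derivative at $u=\frac12$. These mixtures lie in $\mathcal H^\flat$ for large $L$. Apply Le Cam's two-point bound to $u=\frac12$ and $u=\frac12+cn^{-1/2}$.

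*Step 5: the term $n^{-\zeta}$.* This is needed only for $\mathcal F=\mathcal H$ and $\zeta<\frac12$. Let $B_1$ be a function of the same kind as $B$, but supported in $[-2,2]$ and equal to one on $[-1,1]$. Let $f_w$ be the density proportional to $\tilde f_w=(x^2+w^2)B_1$. For $0\le w\le1$ and large $L$ it lies in $\mathcal H$.

By scaling, the interval $[-1,1]$ contributes $w^{3\zeta}(c_\varphi+o(1))$ to $I(\tilde f_w)-I(\tilde f_0)$. The integral $c_\varphi$ converges, since its integrand is $O(1+|x|^{3\zeta-1})$ near zero and $O(|x|^{3\zeta-3})$ at infinity. The rest of the line and the normalization contribute $O(w^2)$. Thus $|I(f_w)-I(f_0)|\gtrsim w^{3\zeta}$ for small $w$.

The squared Hellinger distance between $f_w$ and $f_0$ is at most a constant times

$$\int\big(\sqrt{x^2+w^2}-|x|\big)^2dx+w^4\lesssim w^3.$$

Le Cam's bound with $w=cn^{-1/3}$ completes the proof. □

## 5 Some Examples

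In statements about minimax rates, $\alpha=0$ and $L$ is large. The nondegeneracy conditions follow from Remark 3.3.

**(i)** Consider the extended Fisher information

$$I(f)=\int\frac{(f')^{2l}}{f},\qquad l=1,2,\dots$$

Here $m=1$, $a=2l-1$ and $d=2l$. On $\mathcal H$,

$$\kappa=\frac{\beta(2l-1-\theta)-2l}{\beta+1},\qquad\zeta=\frac{2l-1}3.$$

For $l\ge2$ and $\beta>\frac52$, the minimax risk has order $n^{-1/2}+\varepsilon_n^\gamma$. The parametric rate is attainable exactly when $\beta(4l-3-2\theta)\ge4l+1$, and then (5) holds for a suitable estimator. Zeros of the density are allowed.

For $l=1$, Assumption (β) reduces to $\beta(1-\theta)>2$. The minimax risk has order $n^{-1/3}+\varepsilon_n^\gamma$ on $\mathcal H$, and order $n^{-1/2}+\varepsilon_n^\gamma$ on $\mathcal H^\flat$.

**(ii)** Consider the information of order $m$,

$$I(f)=\int\frac{(f^{(m)})^2}{f},$$

on $\mathcal H^\flat$ with $\beta(1-\theta)>2m$. Here $a=1$ and $d=2m$. The minimax risk has order

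$$n^{-1/2}+n^{-\kappa}(\log n)^{-\kappa(\beta+2)/\beta},\qquad\kappa=\frac{\beta(1-\theta)-2m}{\beta+1}.$$

The parametric rate is attainable if and only if $\beta(1-2\theta)\ge4m+1$. For $\theta=0$ the threshold is $4m+1$, compared with $2m+\frac14$ in the smooth theory.

Let $f$ be the convolution of a normal density with any law having a finite second moment. Jensen's inequality gives (f3) for every $\beta$, and Hölder's inequality gives (f2) for $\theta>\frac13$, with a suitable $L$. Take $\theta=\frac25$ and $\beta>20m+5$. Then Theorem 3.2(iii) applies. For $m=1$ the limiting variance is

$$\sigma^2(f)=\operatorname{Var}\Big\{\frac{f'(X_1)^2}{f(X_1)^2}-\frac{2f''(X_1)}{f(X_1)}\Big\}.$$

In this model the error bounds of Cao et al. (2020, Theorems 5 and 6) decrease more slowly than $n^{-1/6}$.

**(iii)** For $I(f)=\int x^\alpha(f')^2$, with $\alpha$ a nonnegative integer, (φ2) holds with $a=d=2$. Theorem 3.2 gives the rate $n^{-1/2}$ and the limit law (5) on $\mathcal H$ whenever $\beta>\frac52$ and $\beta(3-2\theta)>5$.

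The generalized entropies $\int f^q\log f$, $0<q\le1$, fall under Theorem 3.1. They are estimated strongly consistently at every Hölder continuous density for which they converge absolutely.

## References

[1] Bhattacharya, P. K. (1967). Estimation of a probability density function and its derivatives. *Sankhyā Ser. A* **29**, 373–382.

[2] Bickel, P. J., Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā Ser. A* **50**, 381–393.

[3] Birgé, L., Massart, P. (1995). Estimation of integral functionals of a density. *Ann. Statist.* **23**, 11–29.

[4] Cao, W., Dytso, A., Fauß, M., Poor, H. V., Feng, G. (2020). Nonparametric estimation of the Fisher information and its applications. arXiv:2005.03622.

[5] Dmitriev, Yu. G., Tarasenko, F. P. (1973). On the estimation of functionals of the probability density and its derivatives. *Theory Probab. Appl.* **18**, 628–633.

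[6] Donoho, D. L. (1988). One-sided inference about functionals of a density. *Ann. Statist.* **16**, 1390–1420.

[7] Fefferman, C., Phong, D. H. (1978). On positivity of pseudo-differential operators. *Proc. Nat. Acad. Sci. USA* **75**, 4673–4674.

[8] Han, Y., Jiao, J., Weissman, T., Wu, Y. (2020). Optimal rates of entropy estimation over Lipschitz balls. *Ann. Statist.* **48**, 3228–3250.

[9] Laurent, B. (1997). Estimation of integral functionals of a density and its derivatives. *Bernoulli* **3**, 181–211.

[10] Lepski, O., Nemirovski, A., Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* **113**, 221–253.

[11] Levit, B. Ya. (1978). Asymptotically efficient estimation of nonlinear functionals. *Problems Inform. Transmission* **14**:3, 65–72.

[12] Lewis, R. M., Feng, O. Y., Reeve, H. W. J., Xu, M., Samworth, R. J. (2025). Learning the score under shape constraints. arXiv:2512.14624.

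[13] Nadaraya, E., Sokhadze, G. (2016). On integral functionals of a density. *Comm. Statist. Theory Methods* **45**. Manuscript LSTA-2014-0585.

[14] Patschkowski, T., Rohde, A. (2016). Adaptation to lowest density regions with application to support recovery. *Ann. Statist.* **44**, 255–287.

[15] Ray, K., Schmidt-Hieber, J. (2017). A regularity class for the roots of nonnegative functions. *Ann. Mat. Pura Appl.* **196**, 2091–2103.

[16] Wu, Y., Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inform. Theory* **62**, 3702–3720.
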